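# Minimal penalty for strongly consistent selection of structural equation models for diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information criteria of structural equation modeling (SEM) with latent variables for diffusion processes when a single path is observed on finer and finer grids. First, we prove that the realized covariance obeys a law of the single logarithm, with an exact integral test. Next, we determine which penalties almost surely select the optimal model for all large $n$. The critical penalty for one superfluous parameter is $\frac23\log n$, whereas it is $2\log\log n$ for independent observations. Hence the quasi-BIC is strongly consistent and the Hannan–Quinn criterion is not. Finally, we find the limiting probability that the quasi-AIC changes its choice when $n$ increases by one, and the lower and upper densities of the sample sizes at which it overfits.

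## 1. Introduction

We work in the framework of Kusano and Uchida [14]. The true model is
$$
\mathbb X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
\mathbb X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t,
$$
where the coefficient matrices are constant and $\mathbb I-\mathbf B$ is invertible. The latent processes $(U_1,U_2,U_3,U_4)=(\xi,\delta,\varepsilon,\zeta)$ start from nonrandom points and satisfy
$$
dU_{j,t}=B_j(U_{j,t})\,dt+\mathbf S_j\,dW_{j,t},\qquad j=1,\dots,4,
$$
with constant matrices $\mathbf S_j$ and independent Wiener processes $W_j$. The $p$-dimensional process $\mathbb X_t=(\mathbb X_{1,t}^\top,\mathbb X_{2,t}^\top)^\top$ has a constant volatility matrix $\mathbf\Sigma_0$, assumed positive definite. The data are $(\mathbb X_{ih_n})_{0\le i\le n}$, where $h_n=T/n$ and $T$ is fixed.

There are $M$ competing models. Model $m$ specifies which loadings and latent volatilities are free. This gives a positive definite matrix $\mathbf\Sigma_m(\theta)$, where $\theta$ ranges over a compact set $\Theta_m\subset\mathbb R^{q_m}$. We use only that $\mathbf\Sigma_m$ is continuous on $\Theta_m$ and $C^2$ in its interior. Put $\Delta_i\mathbb X=\mathbb X_{ih_n}-\mathbb X_{(i-1)h_n}$. The realized covariance and the quasi-likelihood are given by
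$$
\mathbb Q_n=\frac1{nh_n}\sum_{i=1}^n\Delta_i\mathbb X\,\Delta_i\mathbb X^\top,
$$
$$
-2\log \mathrm L_{m,n}(\theta)=np\log(2\pi h_n)+n\log\det\mathbf\Sigma_m(\theta)+n\operatorname{tr}\bigl(\mathbf\Sigma_m(\theta)^{-1}\mathbb Q_n\bigr).
$$
For a penalty $\lambda_n\ge0$, let $\hat m_n$ be the smallest index that minimizes
$$
\mathrm{IC}_n(m)=-2\max_{\theta\in\Theta_m}\log \mathrm L_{m,n}(\theta)+\lambda_nq_m .
$$
The choices $\lambda_n=2$, $\log n$ and $c\log\log n$ give the quasi-AIC (QAIC), the quasi-BIC (QBIC) and the Hannan–Quinn criterion.

Information criteria are a standard way to compare hypotheses in SEM; see Huang [11]. Kusano and Uchida [14] proposed the QAIC above. They proved that it is asymptotically unbiased and that it picks a misspecified model with probability tending to zero. In their simulation it picks an overfitted model in about 16% of the runs at every sample size. Consistency in probability of the QBIC was obtained by Eguchi and Masuda [4] for locally asymptotically quadratic models and by Kusano and Uchida [15, 16] for SEM. The limiting overfitting probability of the QAIC is also given in [16].

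These results concern one $n$ at a time. With $T$ fixed, however, all the data sets are views of the same path, and it is natural to ask what the sequence $\hat m_1,\hat m_2,\dots$ does on that path. Does the QAIC overfit on an unlucky 16% of the paths, or does it keep overfitting on every path? Which penalties make the sequence settle at the optimal model almost surely, that is, give *strong consistency*?

When observations accumulate, the law of the iterated logarithm gives a minimal penalty of order $\log\log n$. See Hannan and Quinn [7], Nishii [18], Gassiat and van Handel [6] and, for factor analysis, Nguyen and Hirose [17]. Here the observations do not accumulate, since every interior sampling time moves when $n$ becomes $n+1$. Nor are the data sets independent, as are the rows of the arrays of Hu and Weber [10], for which the squared standardized sums reach $2\log n$. Almost sure convergence of Brownian quadratic variation along non-nested partitions was studied by Dudley [3] and Fernandez de la Vega [5], and Högele and Steinicke [9] give upper bounds on the error. To our knowledge, the exact almost sure rate along the uniform partitions has not been determined, even for Brownian motion.

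We show that the critical level is $\frac23\log n$, and we locate the boundary by an integral test. The proof splits the error of $\mathbb Q_n$ into two parts.

- The first part is the average over all shifts of the grid. It carries two thirds of the variance, a ratio known from the subsampling estimator of Zhang, Mykland and Aït-Sahalia [21]. It varies slowly with $n$ and determines the integral test.
- The second part depends on the position of the grid. It carries one third of the variance, and its extremes behave like those of an independent sequence. This produces the leading term $\frac13\cdot2\log n$.

Section 2 contains the notation and assumptions. Section 3 states the results, and Section 4 applies them to the example of [14]. The proofs are in Section 5. The ergodic case is treated in the Appendix.

## 2. Notation and assumptions

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle E,E'\rangle=\operatorname{tr}(EE')$, norm $|E|$ and dimension $\bar p=p(p+1)/2$. We write $\|V\|_L=\mathbf E[|V|^L]^{1/L}$. The letters $C$ and $C_L$ denote constants that may change from line to line. "Eventually" means for all sufficiently large values of the index. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the path. Set
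$$
Z_n=\sqrt{n/2}\;\mathbf\Sigma_0^{-1/2}(\mathbb Q_n-\mathbf\Sigma_0)\mathbf\Sigma_0^{-1/2}\in\mathbb S .
$$
We make the following assumption.

**[A]** (a) $B_1,\dots,B_4$ are globally Lipschitz. (b) For all $j$ and $L\ge1$, $\|U_{j,t}\|_L$ is bounded over the observation period.

**Remark 1.** On a fixed interval $[0,T]$, (b) follows from (a). The differentiability of the drifts assumed in [14] is not needed.

## 3. Strong consistency of information criteria of SEM

Throughout, $\varphi=(\varphi_n)$ is a nondecreasing sequence with $\varphi_1\ge1$. Define
$$
\beta_n(\varphi)=\frac23\log n+\frac43\varphi_n\sqrt{\log n},
\qquad
\mathcal I_\kappa(\varphi)=\sum_{n=1}^\infty\frac{\varphi_n^{\kappa}}{n}\,e^{-\varphi_n^2/2}.
$$

**Theorem 1.** Let $\mathsf K$ be a self-adjoint operator on $\mathbb S$ whose largest eigenvalue is $1$, with multiplicity $r$. Under [A], almost surely,
$$
\limsup_{n\to\infty}\bigl\{\langle Z_n,\mathsf KZ_n\rangle-\beta_n(\varphi)\bigr\}=
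\begin{cases}-\infty&\text{if }\mathcal I_{r-1}(\varphi)<\infty,\\ +\infty&\text{if }\mathcal I_{r-1}(\varphi)=\infty.\end{cases}
$$
In particular,
$$
\limsup_{n\to\infty}\frac{\langle Z_n,\mathsf KZ_n\rangle}{\log n}=\frac23\quad\text{a.s.}\tag{3.1}
$$

**Remark 2.** Take zero drifts and let $\mathsf K$ be the projection onto one diagonal entry. Then (3.1) says that a one-dimensional Wiener process satisfies
$$
\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\;\Bigl|\sum_{i=1}^n(W_{i/n}-W_{(i-1)/n})^2-1\Bigr|=\frac2{\sqrt3}\quad\text{a.s.}
$$

Let $\mathcal M$ be the set of correctly specified models, that is, those with $\mathbf\Sigma_0\in\mathbf\Sigma_m(\Theta_m)$. We suppose that $\mathcal M\neq\emptyset$. The next result needs no identifiability condition.

**Theorem 2.** Assume [A] and $\lambda_n=o(n)$. Almost surely, $\hat m_n\in\mathcal M$ eventually. If also $\liminf\lambda_n/\log n>2/3$, then almost surely $q_{\hat m_n}=\min_{m\in\mathcal M}q_m$ eventually. In particular, this holds for the QBIC.

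**Remark 3.** For one superfluous parameter, the nominal overfitting probabilities of the QBIC are $\mathbf P(\chi_1^2>\log n)\asymp(n\log n)^{-1/2}$. They are not summable, and the proof of Theorem 2 uses the dependence between different grids.

For the exact boundary we make two more assumptions.

**[B1]** For each $m\in\mathcal M$:

(a) The equation $\mathbf\Sigma_m(\theta)=\mathbf\Sigma_0$ has a unique solution $\theta_{m,0}$, which lies in the interior of $\Theta_m$.

(b) The space $\mathcal T_m\subset\mathbb S$ spanned by the matrices $\mathbf\Sigma_0^{-1/2}\,\partial_{\theta^{(i)}}\mathbf\Sigma_m(\theta_{m,0})\,\mathbf\Sigma_0^{-1/2}$, $1\le i\le q_m$, has dimension $q_m$.

**[B2]** $q_m$ has a unique minimizer $m^*$ on $\mathcal M$, and $\mathcal M\ne\{m^*\}$.

Set
$$
d=\min_{m\in\mathcal M\setminus\{m^*\}}(q_m-q_{m^*}),\qquad
\nu=\max\bigl\{\dim(\mathcal T_m\cap\mathcal T_{m^*}^\perp):m\in\mathcal M,\ q_m=q_{m^*}+d\bigr\}.
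$$
We always have $\nu\ge d$. Equality holds if Model $m^*$ is nested in the other correct models, but nesting is not assumed.

**Theorem 3.** Assume [A], [B1], [B2] and $\lambda_n=o(n)$.

(a) If $\mathcal I_{\nu-1}(\varphi)<\infty$ and $d\lambda_n\ge\beta_n(\varphi)$ eventually, then $\mathbf P(\hat m_n=m^*\text{ eventually})=1$.

(b) If $\mathcal I_{\nu-1}(\varphi)=\infty$ and $d\lambda_n\le\beta_n(\varphi)$ eventually, then $\mathbf P(\hat m_n=m^*\text{ eventually})=0$.

**Remark 4.** The penalty $c\log n$ is therefore strongly consistent if and only if $c>2/(3d)$. The Hannan–Quinn criterion fails for every constant. At the critical constant,
$$
\lambda_n=\frac1d\Bigl(\frac23\log n+a\sqrt{\log n\,\log\log n}\Bigr)
$$
is strongly consistent if and only if $a>4\sqrt2/3$.

Finally, we describe the QAIC along a path.

**Theorem 4.** Assume [A], [B1] and [B2]. Suppose that $\mathcal M=\{m^*,m'\}$ with $\mathcal T_{m^*}\subset\mathcal T_{m'}$, and let $\lambda_n=2$.

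(a) Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\frac23\mathbb I_d$. Then
$$
\mathbf P(\hat m_n\ne\hat m_{n+1})\longrightarrow2\,\mathbf P\bigl(|G|^2>2d\ge|G'|^2\bigr)>0 .
$$

(b) Let $\pi_N=N^{-1}\#\{n\le N:\hat m_n\ne m^*\}$. Almost surely,
$$
\liminf_{N\to\infty}\pi_N=\mathbf P(\chi_d^2>6d),\qquad\limsup_{N\to\infty}\pi_N=1 .
$$

## 4. Example

In Section 4 of [14], $p=8$ and the latent processes are Ornstein–Uhlenbeck processes, so [A] holds. Three models compete.

- Model 1 has the true path diagram, and $q_1=19$.
- Model 2 frees one more loading, whose true value is zero, and $q_2=20$.
- Model 3 has one exogenous factor instead of two and is misspecified.

We take the true values to be interior points of $\Theta_1$ and $\Theta_2$. The quadratic identifiability bounds given in [14] for Models 1 and 2 then imply [B1]. Thus $m^*=1$ and $d=\nu=1$. Theorems 2–4 give the last column below, and (5.10) gives the middle one. The decimals are values of the limit formulas, not simulation output.

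| $\lambda_n$ | $\lim\mathbf P(\hat m_n=1)$ | The set $\{n:\hat m_n=2\}$, almost surely |
|---|---|---|
| $2$ (QAIC) | $0.843$ | lower density $0.0143$, upper density $1$ |
| $c\log\log n$, $c>0$ | $1$ | infinite |
| $c\log n$, $0<c\le2/3$ | $1$ | infinite |
| $c\log n$, $c>2/3$ (including QBIC) | $1$ | finite |

The limit in Theorem 4(a) is about $0.185$. So however large $n$ is, using $n+1$ intervals on the same path changes the choice of the QAIC almost one time in five. Given that it picks Model 2 at $n$, it returns to Model 1 at $n+1$ with limiting probability about $0.59$.

## 5. Proof

For use in the Appendix, we allow $h_x=Tx^{-\gamma}$ for real $x\ge1$, where $1/2<\gamma\le1$. Section 3 is the case $\gamma=1$. Since $\mathbb X$ is a linear function of $(U_1,\dots,U_4)$,
$$
\mathbf\Sigma_0^{-1/2}(\mathbb X_t-\mathbb X_0)=\int_0^tb_s\,ds+W_t,\tag{5.1}
$$
where $W$ is a $p$-dimensional standard Wiener process and $b$ is adapted. By [A], $\|b_t\|_L\le C_L$ and $\|b_t-b_s\|_L\le C_L|t-s|^{1/2}$. We extend $W$ to a two-sided Wiener process, enlarging the probability space if necessary.

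Let $f\in L^2(\mathbb R^2)$ be a symmetric kernel. We write $\|f\|$ for its $L^2$ norm and $\|f\|_{\rm op}$ for its norm as an integral operator. For $E\in\mathbb S$, $f\otimes E$ is a self-adjoint Hilbert–Schmidt operator on $L^2(\mathbb R;\mathbb R^p)$. With $I_2$ the double Wiener–Itô integral with respect to $W$, define the $\mathbb S$-valued variable $J(f)$ by
$$
\langle E,J(f)\rangle=2^{-1/2}I_2(f\otimes E).
$$
Then
$$
\mathbf E\bigl[\langle E,J(f)\rangle\langle E',J(f')\rangle\bigr]=\langle E,E'\rangle\langle f,f'\rangle .\tag{5.2}
$$
We use the hypercontractive bound $\|I_2(\cdot)\|_L\le C_L\|I_2(\cdot)\|_2$; see [19]. Set
$$
f_n(s,t)=\frac1{\sqrt n\,h_n}\sum_{i=1}^n1_{((i-1)h_n,\,ih_n]}(s)\,1_{((i-1)h_n,\,ih_n]}(t).
$$

**Lemma 1.** Under [A], there is $c>0$ such that $Z_n=J(f_n)+O(n^{-c})$ almost surely.

*Proof.* Write $h=h_n$ and $e_i=\int_{(i-1)h}^{ih}b_s\,ds$. By (5.1),
$$
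Z_n-J(f_n)=\frac1{\sqrt{2n}\,h}\sum_{i=1}^n\bigl(e_ie_i^\top+e_i\Delta_iW^\top+\Delta_iW\,e_i^\top\bigr).
$$
We have $\|e_i\|_L\le C_Lh$ and $\|e_i-hb_{(i-1)h}\|_L\le C_Lh^{3/2}$. Burkholder's inequality gives $\|\sum_ib_{(i-1)h}\Delta_iW^\top\|_L\le C_L\sqrt{nh}$. Hence
$$
\|Z_n-J(f_n)\|_L\le C_L(\sqrt n\,h+\sqrt h)\le C_Ln^{1/2-\gamma}
$$
for every $L$. Markov's inequality and the Borel–Cantelli lemma give the claim for any $c<\gamma-1/2$. ∎

The next lemma collects known tools.

**Lemma 2.** For $1\le i\le N$, let $V_i=\langle E_i,J(f^{(i)})\rangle$ with $|E_i|=\|f^{(i)}\|=1$, and put $\omega_i=\|f^{(i)}\|_{\rm op}$. Let $\Xi_{ij}=\frac12\langle DV_i,DV_j\rangle$, where $D$ is the Malliavin derivative. Let $G$ be a centered Gaussian vector with covariance $(c_{ij})$.

(a) $\mathbf P(V_i>\sqrt{2y}+\sqrt2\,\omega_iy)\le e^{-y}$ for $y>0$.

(b) $\|\Xi_{ij}-\mathbf E[V_iV_j]\|_L\le C_L\min(\omega_i,\omega_j)$.

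(c) For $g\in C_b^2(\mathbb R^N)$,
$$
|\mathbf Eg(V)-\mathbf Eg(G)|\le\frac12\sum_{i,j}\|\partial_i\partial_jg\|_\infty\,\mathbf E|\Xi_{ij}-c_{ij}| .
$$

(d) There is a universal $C$ such that, for $N\ge2$, $v\in\mathbb R$ and $\epsilon>0$,
$$
\mathbf P\bigl(\max_iV_i\le v\bigr)\le\mathbf P\bigl(\max_iG_i\le v+5\epsilon\bigr)+C\epsilon^{-2}(\log N)\,\mathbf E\max_{i,j}|\Xi_{ij}-c_{ij}| .
$$

*Proof.* Put $K_i=f^{(i)}\otimes E_i$. Diagonalizing $K_i$ gives $V_i=2^{-1/2}\sum_k\mu_k(g_k^2-1)$, where the $g_k$ are independent standard normal variables, $\sum\mu_k^2=1$ and $|\mu_k|\le\omega_i$. Thus $\log\mathbf Ee^{tV_i}\le t^2/\{2(1-\sqrt2\,\omega_it)\}$ for $0<t<1/(\sqrt2\,\omega_i)$. This yields (a); see [2, Section 2.4].

By the product formula, $\Xi_{ij}-\mathbf E[V_iV_j]=I_2\bigl((K_iK_j+K_jK_i)/2\bigr)$. The Hilbert–Schmidt norm of $K_iK_j$ is at most $\min(\omega_i,\omega_j)$, which gives (b).

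For (c), take $G$ independent of $V$ and set $V^t=\sqrt t\,V+\sqrt{1-t}\,G$. Gaussian integration by parts, as in [19, Section 6.1], gives
$$
\frac d{dt}\mathbf Eg(V^t)=\frac12\sum_{i,j}\mathbf E\bigl[\partial_i\partial_jg(V^t)(\Xi_{ij}-c_{ij})\bigr],
$$
and we integrate over $0<t<1$. Part (d) is Lemma 2.1 of Koike [12], applied to a half-line. ∎

We now split $f_n$. For $u>0$, let
$$
w(u,y)=1\{u\le y-\lfloor y\rfloor\}-(1-u)_+ .
$$
As a function of $y$, this is $1$-periodic with mean zero. It vanishes for $u\ge1$. Define symmetric kernels by setting, for $s<t$,
$$
\bar f_x(s,t)=\frac{\sqrt{3/2}}{\sqrt x\,h_x}\Bigl(1-\frac{t-s}{h_x}\Bigr)_+1_{(0,xh_x]}(t),
\qquad
\tilde f_n(s,t)=\frac{\sqrt3}{\sqrt n\,h_n}\,w\Bigl(\frac{t-s}{h_n},\frac t{h_n}\Bigr)1_{(0,nh_n]}(t).
$$

**Lemma 3.** (a) $f_n=\sqrt{2/3}\,\bar f_n+\sqrt{1/3}\,\tilde f_n$ a.e., and $\|f_n\|=\|\bar f_x\|=\|\tilde f_n\|=1$. Moreover, $\|\bar f_x\|_{\rm op}\le Cx^{-1/2}$ and $\|f_n\|_{\rm op}+\|\tilde f_n\|_{\rm op}\le Cn^{-1/2}$.

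(b) $\langle\bar f_x,\bar f_{x'}\rangle=\rho(\log x'-\log x)$, where
$$
\rho(\tau)=\tfrac32e^{-|\tau|/2}-\tfrac12e^{-(\gamma+1/2)|\tau|}.
$$

(c) For $n<n'\le2n$,
$$
|\langle\tilde f_n,\tilde f_{n'}\rangle|\le C\Bigl\{\Bigl(\frac{n'-n}n\Bigr)^2+\frac1{n'-n}\Bigr\}.
$$

(d) $\langle f_n,f_{n+1}\rangle\to1-\gamma+\frac23\gamma^2$.

*Proof.* (b) Let $x\le x'$, $h=h_x$ and $h'=h_{x'}$. Since $h'\le h$ and $xh\le x'h'$,
$$
\langle\bar f_x,\bar f_{x'}\rangle=\frac{3xh}{\sqrt{xx'}\,hh'}\int_0^{h'}\Bigl(1-\frac vh\Bigr)\Bigl(1-\frac v{h'}\Bigr)dv=\sqrt{\frac x{x'}}\Bigl(\frac32-\frac{h'}{2h}\Bigr).
$$

(a) Up to a null set, $s<t$ lie in the same cell if and only if $(t-s)/h_n\le t/h_n-\lfloor t/h_n\rfloor$. This gives the decomposition. The norm of $f_n$ is immediate, and that of $\bar f_x$ follows from (b). The norm of $\tilde f_n$ follows from $\int_0^1w(u,y)^2dy=u(1-u)$ for $0<u<1$. Each kernel with index $x$ is bounded by $C/(\sqrt x\,h_x)$ and vanishes for $|t-s|>h_x$, so the Schur test bounds the operator norms.

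(c) Put $\epsilon=h_n/h_{n'}-1$. Then $0<\epsilon\le1$ and $\epsilon\asymp(n'-n)/n$. Substituting $t=(i+y)h_n$ and $t-s=uh_n$, and using periodicity, we get
$$
\langle\tilde f_n,\tilde f_{n'}\rangle=\frac{6(1+\epsilon)}{\sqrt{nn'}}\int_0^1\sum_{i=0}^{n-1}\psi_u(i\epsilon)\,du,
\qquad
\psi_u(z)=\int_0^1w(u,y)\,w\bigl((1+\epsilon)u,\;z+(1+\epsilon)y\bigr)\,dy .
$$
The function $\psi_u$ is $1$-periodic, has mean zero and is bounded by $1$. Since $w(u,\cdot)$ is constant on $(0,u)$ and on $(u,1)$, $\psi_u$ is a linear combination of three translates of a primitive of $w((1+\epsilon)u,\cdot)$. Hence it is piecewise linear, with at most six corners per period and Lipschitz constant at most $4$.

Apply the trapezoidal rule with mesh $\epsilon$ to $\int_0^{n\epsilon}\psi_u$, which has modulus at most $1$. The rule is exact except on at most $6(n\epsilon+1)$ mesh intervals, and on each of those its error is at most $C\epsilon^2$. Therefore
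$$
\Bigl|\sum_{i=0}^{n-1}\psi_u(i\epsilon)\Bigr|\le C(\epsilon^{-1}+n\epsilon^2),
$$
which proves (c).

(d) Put $\epsilon=1-h_{n+1}/h_n\sim\gamma/n$. Since $h_{n+1}/h_n\ge n/(n+1)$, the finer grid cuts the cell $((i-1)h_n,ih_n]$ only at $ih_{n+1}$. The two pieces have lengths $i\epsilon h_n$ and $(1-i\epsilon)h_n$. Thus
$$
\langle f_n,f_{n+1}\rangle=\frac{h_n}{\sqrt{n(n+1)}\,h_{n+1}}\sum_{i=1}^n\{(i\epsilon)^2+(1-i\epsilon)^2\}\longrightarrow\int_0^1\{(\gamma y)^2+(1-\gamma y)^2\}\,dy ,
$$
which is the stated limit. ∎

Set $S(\tau)=J(\bar f_{e^\tau})$ and $A_n=J(\tilde f_n)$. By Lemmas 1 and 3,
$$
Z_n=\sqrt{2/3}\,S(\log n)+\sqrt{1/3}\,A_n+O(n^{-c})\quad\text{a.s.}\tag{5.3}
$$
Let $(Y(\tau))_{\tau\in\mathbb R}$ be a centered stationary Gaussian process in $\mathbb S$ whose orthonormal coordinates are independent and have covariance function $\rho$. By (5.2), $S$ and $Y$ have the same covariances.

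Let $R$ be $S$ or $Y$. Since $1-\rho(\tau)\le C|\tau|$, we have $\|R(\tau')-R(\tau)\|_L\le C_L|\tau'-\tau|^{1/2}$. By Kolmogorov's criterion we may take $R$ continuous, and its $\frac13$-Hölder constant on $[k,k+2]$ has a second moment bounded in $k$. That constant is therefore eventually at most $k$. So almost surely, for all large $\tau$,
$$
|R(\tau')-R(\tau)|\le\tau\,(\tau'-\tau)^{1/3}\qquad(\tau\le\tau'\le\tau+1).\tag{5.4}
$$

**Lemma 4.** Fix $\ell\in\mathbb N$ and write $R_k=(R(k+\tau))_{0\le\tau\le\ell}$. Let $\Psi:C([0,\ell];\mathbb S)\to\mathbb R$ be $1$-Lipschitz for the supremum norm, and let $(u_k)$ be a real sequence.

(a) If $\sum_k\mathbf P(\Psi(Y_0)>u_k-4/k)<\infty$, then almost surely $\Psi(S_k)\le u_k$ eventually.

(b) If $\sum_k\mathbf P(\Psi(Y_0)>u_k+4/k)=\infty$, then almost surely $\Psi(S_k)>u_k$ infinitely often.

*Proof.* Let $(R,R')$ be $(S,Y)$ or $(Y,S)$. We first show that, for every real sequence $(v_k)$,
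$$
\mathbf P\bigl(\Psi(R_k)\le v_k\text{ eventually}\bigr)\le\mathbf P\bigl(\Psi(R'_k)\le v_k+4/k\text{ eventually}\bigr).\tag{5.5}
$$
Let $\dot R_k$ be the restriction of $R_k$ to the grid $k^{-9}\mathbb Z\cap[0,\ell]$. For a function $x$ on this grid, let $\Psi_k(x)$ be the value of $\Psi$ at its polygonal interpolation. By (5.4), almost surely $|\Psi(R_k)-\Psi_k(\dot R_k)|\le1/k$ eventually, and likewise for $R'$.

Rescale a fixed smooth, compactly supported probability density on $\mathbb S$ so that its support lies in the ball of radius $1/k$. Convolve the indicator of $\{\Psi_k\le v_k+2/k\}$ with the product of one copy of this density for each grid point. The resulting function $g_k$ satisfies
$$
1\{\Psi_k\le v_k+1/k\}\le g_k\le1\{\Psi_k\le v_k+3/k\}.
$$
Its first partial derivatives are bounded by $Ck$ and its second by $Ck^2$.

The vector $\dot S_k$ has at most $Ck^9$ real coordinates, and their kernels have operator norm at most $Ce^{-k/2}$. Lemma 2(b) and (c) give
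$$
\Bigl|\mathbf E\prod_{k=k_0}^{k_1}g_k(\dot S_k)-\mathbf E\prod_{k=k_0}^{k_1}g_k(\dot Y_k)\Bigr|\le C\sum_{k,k'\ge k_0}(kk')^{10}e^{-(k+k')/4}.
$$
Letting $k_1\to\infty$ and then $k_0\to\infty$ proves (5.5).

Part (a) follows from the Borel–Cantelli lemma for $Y$ and (5.5).

For (b), put $\mathcal E_k=\{\Psi(Y_k)>u_k+4/k\}$. By (5.5), it suffices to show that almost surely infinitely many $\mathcal E_k$ occur. Let $y$ and $y'$ be finite linear combinations, with unit variance, of coordinates of $Y$ at nonpositive and at nonnegative times, respectively. Let $y'_t$ be $y'$ shifted forward by $t\ge0$. The form of $\rho$ gives
$$
\mathbf E[yy'_t]=c_1e^{-t/2}+c_2e^{-(\gamma+1/2)t}.
$$
The values at $t=0$ and $t=1$ lie in $[-1,1]$. Hence $|c_1|+|c_2|\le C$, uniformly in $y$ and $y'$.

By the theorem of Kolmogorov and Rozanov [13], the maximal correlation between the $\sigma$-fields of two jointly Gaussian families equals the maximal correlation between their linear spans. We use this for $|k-k'|>\ell$, and the Cauchy–Schwarz inequality otherwise, to obtain
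$$
|\operatorname{Cov}(1_{\mathcal E_k},1_{\mathcal E_{k'}})|\le Ce^{-|k-k'|/2}\sqrt{\mathbf P(\mathcal E_k)\mathbf P(\mathcal E_{k'})}.
$$
So the variance of $\sum_{k\le N}1_{\mathcal E_k}$ is at most $C$ times its mean. The mean diverges, and Chebyshev's inequality shows that $\sum_k1_{\mathcal E_k}=\infty$ almost surely. ∎

To study $A_n$, we use blocks on which $S$ is almost constant. Set
$$
\tau_j=j^{1/10},\qquad\mathcal N_j=\{n\in\mathbb N:\tau_j\le\log n<\tau_{j+1}\}.
$$
Then $\tau_{j+1}-\tau_j\sim\tau_j^{-9}/10$ and $\#\mathcal N_j\sim e^{\tau_j}\tau_j^{-9}/10$. Every positive integer is one of the $\tau_j$.

**Lemma 5.** The following hold almost surely.

(a) $|A_n|\le\sqrt{2\log n}+(\log n)^{-1/3}$ eventually.

(b) For all large $j$, simultaneously for all $E\in\mathbb S$ with $|E|=1$,
$$
\max_{n\in\mathcal N_j}\langle E,A_n\rangle\ge\sqrt{2\tau_j}-2\tau_j^{-1/3}.
$$

(c) The empirical distribution $\mu_j$ of $(A_n)_{n\in\mathcal N_j}$ converges weakly to the standard Gaussian law on $\mathbb S$.

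*Proof.* For $\tau\ge2$, the unit sphere of $\mathbb S$ has a $\tau^{-1}$-net with at most $(3\tau)^{\bar p}$ points.

(a) Take $\tau=\log n$ and $y=\tau+(\bar p+2)\log\tau$. By Lemma 2(a), the probability that $\langle E,A_n\rangle>\sqrt{2y}+Cyn^{-1/2}$ for some $E$ in the net is at most $3^{\bar p}/(n\log^2n)$. This is summable. Hence, eventually,
$$
|A_n|\le(1-\tau^{-1})^{-1}\bigl(\sqrt{2y}+Cyn^{-1/2}\bigr)=\sqrt{2\tau}+O(\tau^{-1/2}\log\tau).
$$

(b) Let $j$ be large and put
$$
\tau=\tau_j,\qquad N=\lceil e^\tau\rceil,\qquad H=\lceil\tau^{\bar p+15}\rceil,\qquad N'=\lfloor N/H^2\rfloor .
$$
The integers $N+iH$, $1\le i\le N'$, belong to $\mathcal N_j$, and their mutual distances lie between $H$ and $N/H$. Fix a unit matrix $E$ and set $V_i=\langle E,A_{N+iH}\rangle$. By Lemma 3(c), $|\mathbf E[V_iV_{i'}]|\le C/H$ for $i\ne i'$. Lemma 2(b) with $L=8$ then gives
$$
\mathbf E\max_{i,i'}\bigl|\Xi_{ii'}-1\{i=i'\}\bigr|\le C/H+C(N^2)^{1/8}N^{-1/2}\le C/H .
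$$
Apply Lemma 2(d) with independent standard normal $G_i$, $\epsilon=1/\tau$ and $v=\sqrt{2\tau}-\tau^{-1/3}$. Since $(v+5/\tau)^2/2=\tau-\sqrt2\,\tau^{1/6}+o(1)$,
$$
N'\,\mathbf P(G_1>v+5/\tau)\ge C^{-1}H^{-2}\tau^{-1/2}\exp(\sqrt2\,\tau^{1/6})\ge\tau .
$$
Therefore $\mathbf P(\max_iV_i\le v)\le e^{-\tau}+C\tau^3/H$. The sum of these bounds over the net is at most $C\tau^{-12}=Cj^{-6/5}$, which is summable in $j$.

Thus, eventually, $\max_{n\in\mathcal N_j}\langle E,A_n\rangle>v$ for every $E$ in the net. By (a), passing to an arbitrary unit $E$ costs at most $2\tau^{-1/2}\le\tau^{-1/3}$.

(c) Let $g\in C_b^2(\mathbb S)$ have mean zero under the standard Gaussian law. For distinct $n,n'\in\mathcal N_j$, compare $(A_n,A_{n'})$ with two independent standard Gaussian elements. Lemma 2(b), (c) and Lemma 3(c) give
$$
|\mathbf E[g(A_n)g(A_{n'})]|\le C\bigl(\tau_j^{-18}+|n-n'|^{-1}+e^{-\tau_j/2}\bigr).
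$$
Averaging over $n$ and $n'$, we get $\mathbf E[(\int g\,d\mu_j)^2]\le Cj^{-9/5}$ for large $j$. Hence $\int g\,d\mu_j\to0$ almost surely. A countable convergence-determining family of such $g$ completes the proof. ∎

**Proof of Theorem 1.** Let $\Pi$ be the orthogonal projection onto the eigenspace of $\mathsf K$ for the eigenvalue $1$. Take $\ell=1$ and set
$$
\Psi(x)=\max_{0\le\tau\le1}|\Pi x(\tau)|,\qquad P(u)=\mathbf P(\Psi(Y_0)>u).
$$
We use the following theorem of Piterbarg [20]; see also [8, Proposition 2.1]. Consider a continuous centered stationary Gaussian process whose covariance is $1-c|\tau|^\alpha+o(|\tau|^\alpha)$ near $0$, with $c>0$ and $0<\alpha\le2$, and is less than $1$ elsewhere. Then the Euclidean norm of $r$ independent copies exceeds $u$ somewhere on $[0,1]$ with probability asymptotic to a positive constant times $u^{r-2+2/\alpha}e^{-u^2/2}$.

Our $\rho$ is positive and strictly decreasing on $[0,\infty)$. For $\gamma=1$ it satisfies $\rho(\tau)=1-\frac38\tau^2+o(\tau^2)$. Hence
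$$
P(u)\asymp u^{\kappa}e^{-u^2/2}\quad(u\ge1/2),\qquad\text{where }\kappa=r-1.\tag{5.6}
$$
The same estimate with the identity in place of $\Pi$, and Lemma 4(a) with $u_k=2\sqrt{\log k}$, show that $|S(\tau)|=O(\sqrt{\log\tau})$ almost surely.

*Step 1: the maximum over a block.* Define
$$
D_n=\frac{\frac32\langle Z_n,\mathsf KZ_n\rangle-\log n}{2\sqrt{\log n}},
\qquad\text{so that}\qquad
\langle Z_n,\mathsf KZ_n\rangle-\beta_n(\varphi)=\tfrac43\sqrt{\log n}\,(D_n-\varphi_n).
$$
For $n\in\mathcal N_j$, write $\tau=\tau_j$, $s=S(\tau_j)$ and $a=A_n/\sqrt2$. By (5.3) and (5.4), uniformly in $n\in\mathcal N_j$,
$$
\sqrt{3/2}\,Z_n=s+a+O(\tau^{-2}).\tag{5.7}
$$
Lemma 5(a) gives $|a|\le\sqrt\tau+O(\tau^{-1/3})$. Consequently $\frac32\langle Z_n,\mathsf KZ_n\rangle=\langle s+a,\mathsf K(s+a)\rangle+o(1)$.

For the upper bound, put $a^\perp=a-\Pi a$. There is $c>0$, depending only on $\mathsf K$, such that $\langle a,\mathsf Ka\rangle\le|a|^2-c|a^\perp|^2$. Therefore
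$$
\begin{aligned}
\langle s+a,\mathsf K(s+a)\rangle&\le|a|^2-c|a^\perp|^2+2|a||\Pi s|+C|a^\perp||s|+|s|^2\\
&\le|a|^2+2|a||\Pi s|+C|s|^2\\
&\le\tau+2\sqrt\tau\,|\Pi s|+O(\tau^{1/6}).
\end{aligned}
$$

For the lower bound, choose a unit matrix $E$ with $\mathsf KE=E$ and $\langle E,s\rangle=|\Pi s|$. Lemma 5(b) holds for all directions at once, so it applies to this random $E$. It gives $n\in\mathcal N_j$ with $\langle E,a\rangle=\sqrt\tau+O(\tau^{-1/3})$. For this $n$ we have $|a|^2-\langle E,a\rangle^2=O(\tau^{1/6})$, so the component of $s+a$ orthogonal to $E$ has squared norm $O(\tau^{1/6})$. Since $\mathsf KE=E$,
$$
\langle s+a,\mathsf K(s+a)\rangle=\langle E,s+a\rangle^2+O(\tau^{1/6})=\tau+2\sqrt\tau\,|\Pi s|+O(\tau^{1/6}).
$$

The two bounds give $\max_{n\in\mathcal N_j}D_n=|\Pi S(\tau_j)|+O(\tau_j^{-1/3})$. Taking the maximum over $k\le\tau_j<k+1$ and using (5.4), we obtain
$$
\max_{k\le\log n<k+1}D_n=\Psi(S_k)+O(k^{-1/3})\quad\text{a.s.}\tag{5.8}
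$$

*Step 2: the integral test.* Put $u_k=\varphi_{\lceil e^k\rceil}$. For $k\le\log n<k+1$ we have $u_k\le\varphi_n\le u_{k+1}$, and the sum of $1/n$ over this range tends to $1$. Since $P$ is monotone, (5.6) shows that $\mathcal I_\kappa(\varphi)<\infty$ if and only if $\sum_kP(u_k)<\infty$.

Convergence of the last series is unaffected if $u_k$ is changed by $O(k^{-1/4})$. Indeed, the terms with $u_k\le\log k$ change by bounded factors, and the other terms are summable both before and after the change.

Suppose that $\mathcal I_\kappa(\varphi)<\infty$. Lemma 4(a) gives $\Psi(S_k)\le u_k-k^{-1/4}$ eventually. By (5.8), $D_n-\varphi_n\le-\frac12k^{-1/4}$ whenever $k\le\log n<k+1$ and $k$ is large. Hence $\sqrt{\log n}\,(D_n-\varphi_n)\to-\infty$.

Suppose that $\mathcal I_\kappa(\varphi)=\infty$. Lemma 4(b) gives $\Psi(S_k)>u_{k+1}+k^{-1/4}$ for infinitely many $k$. For each large such $k$, (5.8) gives an $n$ with $k\le\log n<k+1$ and $D_n-\varphi_n\ge\frac12k^{-1/4}$. Hence the upper limit is $+\infty$.

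Finally, the choices $\varphi_n=1$ and $\varphi_n=1+(\log n)^{1/4}$ yield (3.1). ∎

For positive definite $Q$ and $\Sigma$, let
$$
\mathrm F(Q,\Sigma)=\log\det\Sigma-\log\det Q+\operatorname{tr}(\Sigma^{-1}Q)-p .
$$
This function is nonnegative and vanishes only when $Q=\Sigma$. By (3.1) with $\mathsf K$ the identity, $|\mathbb Q_n-\mathbf\Sigma_0|=O(\epsilon_n)$ almost surely, where $\epsilon_n=\sqrt{(\log n)/n}$. In particular, $\mathbb Q_n$ is eventually positive definite. Then, up to a term that does not depend on $m$,
$$
\mathrm{IC}_n(m)=n\mathrm F_{m,n}+\lambda_nq_m,\qquad\mathrm F_{m,n}=\min_{\theta\in\Theta_m}\mathrm F(\mathbb Q_n,\mathbf\Sigma_m(\theta)).
$$

**Lemma 6.** Under [A], the following hold almost surely.

(a) If $m\notin\mathcal M$, then $\liminf\mathrm F_{m,n}>0$.

(b) If $m\in\mathcal M$, then $0\le n\mathrm F_{m,n}\le|Z_n|^2+o(1)$.

(c) If $m\in\mathcal M$ and [B1] holds, then $n\mathrm F_{m,n}=|Z_n|^2-|\Pi_mZ_n|^2+o(1)$, where $\Pi_m$ is the orthogonal projection onto $\mathcal T_m$.

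*Proof.* By compactness, $\mathrm F_{m,n}\to\min_\theta\mathrm F(\mathbf\Sigma_0,\mathbf\Sigma_m(\theta))$. This proves (a).

The function $\mathrm F$ is unchanged when both arguments are multiplied on each side by $\mathbf\Sigma_0^{-1/2}$, so we may assume $\mathbf\Sigma_0=\mathbb I$. We have $\mathrm F(Q,\Sigma)=\sum_i\{x_i-\log(1+x_i)\}$, where the $x_i$ are the eigenvalues of $\Sigma^{-1/2}(Q-\Sigma)\Sigma^{-1/2}$. Thus, near $(\mathbb I,\mathbb I)$,
$$
\mathrm F(Q,\Sigma)=\tfrac12|Q-\Sigma|^2\bigl\{1+O(|Q-\mathbb I|+|\Sigma-\mathbb I|)\bigr\}.\tag{5.9}
$$
Taking $\Sigma=\mathbb I$ proves (b).

For (c), let $\hat\theta_n$ be a minimizer. Since $\mathrm F_{m,n}\to0$, compactness and [B1](a) give $\hat\theta_n\to\theta_{m,0}$. Then (5.9) and part (b) give $|\mathbf\Sigma_m(\hat\theta_n)-\mathbb I|=O(\epsilon_n)$, and [B1](b) gives $|\hat\theta_n-\theta_{m,0}|=O(\epsilon_n)$. For each fixed $C$, uniformly in $|\theta-\theta_{m,0}|\le C\epsilon_n$,
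$$
n\mathrm F(\mathbb Q_n,\mathbf\Sigma_m(\theta))=\Bigl|Z_n-\sqrt{n/2}\,\sum_i(\theta-\theta_{m,0})^{(i)}\,\partial_{\theta^{(i)}}\mathbf\Sigma_m(\theta_{m,0})\Bigr|^2+O(n\epsilon_n^3).
$$
The minimizer of the quadratic term is also within $O(\epsilon_n)$ of $\theta_{m,0}$, so it eventually belongs to $\Theta_m$. Since $n\epsilon_n^3\to0$, (c) follows. ∎

**Proof of Theorem 2.** By Lemma 6 and (3.1), $n\mathrm F_{m,n}$ grows linearly for $m\notin\mathcal M$ and is $O(\log n)$ for $m\in\mathcal M$. As $\lambda_n=o(n)$, this proves the first assertion. If $m,m'\in\mathcal M$ and $q_m>q_{m'}$, Lemma 6(b) gives
$$
\mathrm{IC}_n(m)-\mathrm{IC}_n(m')\ge\lambda_n-|Z_n|^2-o(1).
$$
By (3.1), the right side is eventually positive when $\liminf\lambda_n/\log n>2/3$. ∎

**Proof of Theorem 3.** For $m\in\mathcal M\setminus\{m^*\}$, put $d_m=q_m-q_{m^*}$ and $\mathsf K_m=\Pi_m-\Pi_{m^*}$. By Lemma 6(c),
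$$
\mathrm{IC}_n(m^*)-\mathrm{IC}_n(m)=\langle Z_n,\mathsf K_mZ_n\rangle-d_m\lambda_n+o(1)\quad\text{a.s.}\tag{5.10}
$$
We have $\langle E,\mathsf K_mE\rangle=|\Pi_mE|^2-|\Pi_{m^*}E|^2\le|E|^2$, with equality exactly on $\mathcal T_m\cap\mathcal T_{m^*}^\perp$. This space has dimension $\nu_m\ge d_m\ge1$. So Theorem 1 applies to $\mathsf K_m$ with $r=\nu_m$.

(a) If $d_m=d$, then $\mathcal I_{\nu_m-1}(\varphi)\le\mathcal I_{\nu-1}(\varphi)<\infty$, and (5.10) tends to $-\infty$. If $d_m>d$, then $d_m\lambda_n\ge\frac23(1+d^{-1})\log n$ eventually, and (5.10) tends to $-\infty$ by (3.1). Theorem 2 excludes the misspecified models.

(b) Choose $m$ with $d_m=d$ and $\nu_m=\nu$. By Theorem 1, (5.10) is almost surely positive for infinitely many $n$. ∎

**Proof of Theorem 4.** Here $\Pi=\Pi_{m'}-\Pi_{m^*}$ is an orthogonal projection of rank $d$. By Theorem 2 and (5.10), almost surely for large $n$, the selected model is $m'$ or $m^*$ according to the sign of $|\Pi Z_n|^2-2d+o(1)$.

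(a) By Lemma 1, Lemma 2(b), (c) and Lemma 3(d), $(Z_n,Z_{n+1})$ converges in law to a jointly Gaussian pair of standard elements of $\mathbb S$ with cross-covariance $\frac23$ times the identity. The limit gives no mass to the decision boundaries, and (a) follows.

(b) For $x\ge0$, let $g(x)=\mathbf P(|G+\sqrt2\,xe|^2>6d)$, where $G$ is standard Gaussian in $\mathbb R^d$ and $e$ is a unit vector. This noncentral chi-squared tail is continuous and increases from $\mathbf P(\chi_d^2>6d)$ to $1$.

By (5.7), $\sqrt3\,Z_n=\sqrt2\,S(\tau_j)+A_n+o(1)$ uniformly on $\mathcal N_j$. Hence the proportion of $n\in\mathcal N_j$ with $\hat m_n\ne m^*$ is $g(|\Pi S(\tau_j)|)+o(1)$. To see this, it suffices to consider subsequences along which $\Pi S(\tau_j)$ converges or tends to infinity in norm. The first case follows from the weak convergence in Lemma 5(c), and the second from the tightness of $(\mu_j)$.

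Since $\#\mathcal N_j=o(e^{\tau_j})$ and $g$ is uniformly continuous, (5.4) now gives
$$
\pi_N=\frac1N\sum_{n\le N}g\bigl(|\Pi S(\log n)|\bigr)+o(1)\quad\text{a.s.}\tag{5.11}
$$
In particular, $\liminf\pi_N\ge g(0)$.

Fix $\ell\in\mathbb N$. The support of the law of $Y_0$ in $C([0,\ell];\mathbb S)$ contains its Cameron–Martin space [1, Section 3.6]. It therefore contains $\rho(\cdot)E$ for every $E\in\mathbb S$. Since $\rho>0$, both of the events
$$
\Bigl\{\max_{[0,\ell]}|\Pi Y|<\frac1{2\ell}\Bigr\}\qquad\text{and}\qquad\Bigl\{\min_{[0,\ell]}|\Pi Y|>\ell+1\Bigr\}
$$
have positive probability. Apply Lemma 4(b) to $\Psi(x)=-\max|\Pi x|$ with $u_k=-1/\ell$, and to $\Psi(x)=\min|\Pi x|$ with $u_k=\ell$. Almost surely, there are infinitely many $k$ with $|\Pi S|<1/\ell$ on $[k,k+\ell]$, and infinitely many $k$ with $|\Pi S|>\ell$ on $[k,k+\ell]$. Taking $N=\lfloor e^{k+\ell}\rfloor$ in (5.11), we obtain
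$$
\liminf\pi_N\le g(1/\ell)+e^{-\ell},\qquad\limsup\pi_N\ge(1-e^{-\ell})\,g(\ell).
$$
Letting $\ell\to\infty$ completes the proof. ∎

## 6. Appendix: Ergodic case

The ergodic case of [14] requires $nh_n\to\infty$ and $nh_n^2\to0$. For the designs $h_n=Tn^{-\gamma}$, this means $1/2<\gamma<1$. The leading constant $2/3$ does not change, but the integral test gains one power of $\varphi_n$. Ergodicity itself is not used.

**Theorem 5.** Let $h_n=Tn^{-\gamma}$ with $1/2<\gamma<1$, and assume [A] on $[0,\infty)$. Then Theorems 1–4 hold with the following changes.

(a) $\mathcal I_{r-1}$ is replaced by $\mathcal I_r$ in Theorem 1, and $\mathcal I_{\nu-1}$ by $\mathcal I_\nu$ in Theorem 3.

(b) The cross-covariance in Theorem 4(a) is $(1-\gamma+\frac23\gamma^2)\,\mathbb I_d$.

*Proof.* Lemmas 1–5 were proved for $1/2<\gamma\le1$. The remaining arguments use $\gamma=1$ in only two places. The first is (5.6). For $\gamma<1$,
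$$
\rho(\tau)=1-\frac{1-\gamma}2|\tau|+o(|\tau|),
$$
so Piterbarg's theorem applies with $\alpha=1$, and (5.6) holds with $\kappa=r$. The second is the value of the limit in Lemma 3(d), which enters the proof of Theorem 4(a). ∎
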